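# An Arithmetic Obstruction to Data-Uniform Convergence of Gibbs Samplers for Hierarchical One-Way Random Effects Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Gibbs samplers for two Bayesian one-way models with Student random effects converge at a rate that is uniform in the data, when the number $K$ of groups and the proper priors are fixed. For normal errors with known variances the answer is arithmetic. Let $a_1$ be the shape of the gamma prior on the random-effects precision, and let the effects have $2a_2$ degrees of freedom. The spectral gap is bounded below over all data sets if and only if $(2a_1+K)/(2a_2+1)$ is not one of $1,\dots,K$. In the exceptional case the relaxation time is governed by the square of a single spacing of the logarithms of the data. As that spacing grows, we find the sharp constant for every random and deterministic scan. For Student errors the rate is never uniform. There we determine the random scan relaxation time for every data set up to a constant factor, or up to logarithmic factors for exceptional hyperparameters.

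## 1 Introduction

Consider the hierarchy in which, independently for $i=1,\dots,K$,

$$
Y_i|\theta_i,\gamma_i\sim \mathrm N(\theta_i,\gamma_i^{-1}),\qquad 
\theta_i|\mu,\lambda_\theta,\lambda_i\sim \mathrm N(\mu,\lambda_\theta^{-1}\lambda_i^{-1}),\qquad 
\lambda_i\sim\mathrm{Gamma}(a_2,b_2), \tag{1}
$$

with independent priors $\mu\sim \mathrm N(m_0,s_0^{-1})$ and $\lambda_\theta\sim\mathrm{Gamma}(a_1,b_1)$. The error precisions $\gamma_i$ are either known or independent $\mathrm{Gamma}(a_3,b_3)$ variables. The shapes $a_i$, the rates $b_i$ and $s_0$ are arbitrary positive constants. Thus the random effects are Student with $2a_2$ degrees of freedom, and the errors are either normal or Student with $2a_3$ degrees of freedom.

Write $\xi=(\theta_1,\dots,\theta_K,\mu)$, and let $F$ be the posterior given data $y$. The random scan Gibbs sampler (RSGS) chooses one of the blocks $\xi,\lambda_\theta,\lambda,\gamma$ with positive probabilities $r_1,\dots,r_4$ and redraws it from its full conditional. The last block is omitted when $\gamma$ is known. Each update $P_b$ is an orthogonal projection in $L^2(F)$, and the RSGS is $P=\sum_b r_bP_b$. Its Dirichlet form and relaxation time are

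$$
\mathcal E(f)=\sum_b r_b\|f-P_bf\|^2,\qquad \tau(y)=\sup_f\frac{\operatorname{Var}(f)}{\mathcal E(f)} .
$$

The norm of $P$ on mean-zero functions is $1-1/\tau(y)$. If $\tau(y)$ is finite, the chain is geometrically ergodic from almost every starting point (Roberts and Rosenthal, 1997), and the asymptotic variance of a sample mean of $f$ is at most $(2\tau(y)-1)\operatorname{Var}(f)$.

Johnson and Jones (2015) proved that the RSGS is geometrically ergodic when $2a_1+K>2$ and, if $\gamma$ is unknown, $a_3>1$. The constants in their drift conditions grow with the range of the data. Student distributions are put into (1) in order to accommodate extreme observations, so it is natural to ask whether the sampler is as robust as the model. Our goal is to decide, for fixed $K$ and fixed hyperparameters, when

$$
\sup_{y\in\mathbb R^K}\tau(y)<\infty . \tag{2}
$$

When $\gamma$ is known, (2) holds exactly when $(2a_1+K)/(2a_2+1)\notin\{1,\dots,K\}$ (Theorem 1). For example, with Cauchy effects and an exponential prior on $\lambda_\theta$, it holds if and only if the number of groups is odd. When (2) fails, we find the exact asymptotics of the relaxation time as it diverges, for both random and deterministic scans (Theorem 2). In that regime the RSGS with equal selection probabilities needs twice as many block updates as a deterministic scan.

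When $\gamma$ is unknown, (2) always fails. We express $\log\tau(y)$ through a finite min–max formula, with an error that is bounded in $y$ except for special hyperparameters (Theorem 3). The worst-case growth exponent of $\tau$ is bounded in $K$ if $a_2\le a_3$, and grows linearly in $K$ if $a_2>a_3$ (Corollary 1).

Earlier analyses of such samplers mostly hold the data fixed. Doss and Hobert (2010) proved geometric ergodicity of a deterministic scan for known $\gamma$. Papaspiliopoulos and Roberts (2008) related qualitative convergence to the relative tails of the two levels. De la Cruz and Humeniy (2026a,b) proved geometric ergodicity for linear mixed models with heavy tails at one or both levels. Quantitative results such as those of Ascolani and Zanella (2024) concern many groups and randomly generated data. Justel and Peña (1996) observed that masked outliers can trap a Gibbs sampler in a normal mixture model. We know of no earlier work that decides (2) for either version of (1).

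Section 2 contains the theorems and their proofs, and section 3 discusses them. Supporting calculations are collected in the appendices.

## 2 Two Models and Their Relaxation Times

Translate the data so that $m_0=0$, and put

$$
\alpha=2a_1+K,\quad \nu=2a_2,\quad \eta=2a_3,\quad t=-\tfrac12\log\lambda_\theta,\quad d_i=\theta_i-\mu,\quad u_i=\log(1+|y_i|).
$$

Let $u_{(1)}\ge\dots\ge u_{(K)}$ be the ordered $u_i$, and set $u_{(K+1)}=0$. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $K$, the hyperparameters, the known $\gamma_i$ and the selection probabilities. They never depend on $y$. Probabilities and expectations refer to $F$.

The full conditionals of the precisions are

$$
\begin{aligned}
\lambda_\theta|\cdot&\sim\mathrm{Gamma}\big(\tfrac\alpha2,\ b_1+\tfrac12\textstyle\sum_i\lambda_id_i^2\big),\\
\lambda_i|\cdot&\sim\mathrm{Gamma}\big(\tfrac{\nu+1}2,\ b_2+\tfrac12\lambda_\theta d_i^2\big),\\
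\gamma_i|\cdot&\sim\mathrm{Gamma}\big(\tfrac{\eta+1}2,\ b_3+\tfrac12(\theta_i-y_i)^2\big).
\end{aligned}\tag{3}
$$

Given $(t,\xi)$, all the $\lambda_i$ and $\gamma_i$ are independent. The posterior density of $(t,\xi)$ is

$$
p(t,\xi)=Z^{-1}e^{-\alpha t-b_1e^{-2t}-s_0\mu^2/2}\prod_{i=1}^K(2b_2+e^{-2t}d_i^2)^{-(\nu+1)/2}\,q_i(\theta_i-y_i), \tag{4}
$$

where $q_i(x)=e^{-\gamma_ix^2/2}$ for known $\gamma$ and $q_i(x)=(2b_3+x^2)^{-(\eta+1)/2}$ otherwise.

We make two reductions. First, $g=E[f|t,\xi]$ equals $P_\lambda f$ or $P_\lambda P_\gamma f$, so

$$
\|f-g\|^2\lesssim\mathcal E(f),\qquad \mathcal E(g)\le2\mathcal E(f)+2\|f-g\|^2\lesssim\mathcal E(f). \tag{5}
$$

Hence, to bound $\tau$ from above, it suffices to consider functions $g(t,\xi)$.

Second, in the proofs of the three theorems we replace $u_i$ by the integer $(\lfloor u_i\rfloor-1)_+$ and keep the same symbol. This changes the quantities $\ell$, $H$ and $\Lambda$ defined below by bounded amounts, which does not affect the statements. After the replacement $1+|y_i|\asymp e^{u_i}$, and $1+|y_i|\ge e^{u_i+1}$ whenever $u_i\ge1$.

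The next three lemmas are proved in appendix A.

**Lemma 1.** *There is a constant $M\ge 1$ with the following property. Let $\mathsf G$ be the set where $t\ge-M$, $|\mu|\le M$ and, if $\gamma$ is known, $\max_i|\theta_i-y_i|\le M$. Then every $g(t,\xi)\in L^2(F)$ satisfies*

$$
\|g\|^2\lesssim\mathcal E(g)+E[g^2;\mathsf G].
$$

**Lemma 2.** *Let $\mathsf R=I\times J$, with $I\subset\mathbb R$ and $J\subset\mathbb R^{K+1}$, have finite positive Lebesgue measure. Suppose that on $\mathsf R$ the density $p$, and the rates in (3) of the $\lambda_i$ and of any unknown $\gamma_i$, each vary by a bounded factor. Then every $g(t,\xi)\in L^2(F)$ satisfies*

$$
\inf_c E[(g-c)^2;\mathsf R]\lesssim E[(g-P_\xi g)^2+(g-P_{\lambda_\theta}g)^2;\mathsf R].
$$

**Lemma 3.** *Let $\phi$ be a function on an interval of integers whose minimizers form an interval of length $l$. Suppose that each step away from the minimizers raises $\phi$ by an amount between two positive constants. Then $\sum_ke^{-\phi(k)}\asymp(1+l)e^{-\min\phi}$, and for any minimizer $k_*$ and any $h$,*

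$$
\sum_ke^{-\phi(k)}(h(k)-h(k_*))^2\lesssim(1+l)^2\sum_ke^{-\phi(k)}(h(k+1)-h(k))^2 .
$$

We use the lemmas as follows. Partition $\mathsf G$ into cells $C_v$, indexed by the vertices of a connected graph of bounded degree. Suppose that adjacent cells have comparable probabilities and that their union satisfies the hypothesis of Lemma 2. Let $\bar g(v)=E[g|C_v]$. Summing Lemma 2 over the edges gives

$$
\sum_vE[(g-\bar g(v))^2;C_v]+\sum_{v\sim v'}\Pr(C_v)(\bar g(v)-\bar g(v'))^2\lesssim\mathcal E(g). \tag{6}
$$

Lemma 1 then gives, for every constant $c$,

$$
\operatorname{Var}(g)\lesssim\mathcal E(g)+\sum_v\Pr(C_v)(\bar g(v)-c)^2 . \tag{7}
$$

In both models the variable $t$ is partitioned by $I_0=[-M,1)$ and $I_k=[k,k+1)$ for $k\ge1$.

### 2.1 One unknown variance component

Let $\gamma$ be known. Set $j=(2a_1+K)/(2a_2+1)$ and

$$
\ell(y)=\begin{cases}u_{(j)}-u_{(j+1)}&\text{if } j\in\{1,\dots,K\},\\ 0&\text{otherwise.}\end{cases}
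$$

**Theorem 1.** *If $\gamma$ is known, then uniformly in $y\in\mathbb R^K$,*

$$
\tau(y)\asymp\operatorname{Var}(\log\lambda_\theta|y)\asymp1+\ell(y)^2 .
$$

*In particular, (2) holds if and only if $j\notin\{1,\dots,K\}$.*

*Proof.* Let $C_k=\mathsf G\cap\{t\in I_k\}$, and join $k$ to $k+1$. On $C_k$ we have $1+e^{-t}|d_i|\asymp e^{(u_i-k)_+}$. By (4), both $p$ on $C_k$ and $\Pr(C_k)$ are therefore of order $Z^{-1}e^{-U(k)}$, where

$$
U(t)=\alpha t+(\nu+1)\sum_i(u_i-t)_+ .
$$

So (6) and (7) apply.

The function $U$ is convex, with slope $(\nu+1)(j-\#\{i:u_i>t\})$. The possible slopes form a finite set that does not depend on $y$, and the minimizers of $U$ on $[0,\infty)$ form an interval of length $\ell$. Lemma 3, with (5)–(7), gives $\tau\lesssim1+\ell^2$.

Let $\psi$ be the digamma function and put $\sigma^2=\psi'(\alpha/2)/4$. By (3), $\operatorname{Var}(t|\xi,\lambda)=\sigma^2$. Hence $\mathcal E(t)=r_2\sigma^2$ and $\sigma^2\le\operatorname{Var}(t)\le r_2\sigma^2\tau$.

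Lemma 1 with $g=1$ shows that $\Pr(\mathsf G)\asymp1$. It follows that

$$
\Pr(C_k)\asymp(1+\ell)^{-1}\quad\text{for each of the }\ell+1\text{ integer minimizers }k\text{ of }U. \tag{8}
$$

Thus $1+\ell^2\lesssim\operatorname{Var}(t)\lesssim\tau$. □

A deterministic scan $T$ is the product of the $P_b$ in some order. Let $\varrho(y)$ be its spectral radius on mean-zero functions. If $f_0=f,f_1,\dots$ are the successive projections of $f$, then $\|f\|^2-\|Tf\|^2=\sum_i\|f_{i-1}-f_i\|^2$. Moreover, the distance from $f$ to the range of the $i$th projection is at most $\|f-f_i\|$. This argument, taken from Chlebicka et al. (2023), gives

$$
\mathcal E(f)\lesssim\|f\|^2-\|Tf\|^2 \tag{9}
$$

in either model. Consequently $1/(1-\varrho)\lesssim\tau$, so the uniform bound in Theorem 1 passes to deterministic scans. The next result shows that the obstruction does too.

**Theorem 2.** *Suppose that $\gamma$ is known and $j\in\{1,\dots,K\}$. Along any sequence of data sets with $\ell(y)\to\infty$,*

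$$
\tau(y)\sim\Big(\frac1{r_2}+\frac1{r_3}\Big)\frac{4\,\ell(y)^2}{\pi^2\psi'(a_1+K/2)},
$$

*and, for each of the six deterministic scans,*

$$
\frac1{1-\varrho(y)}\sim\frac{4\,\ell(y)^2}{\pi^2\psi'(a_1+K/2)} .
$$

*Proof.* Rotating a product of operators preserves its spectral radius, and so does taking the adjoint. It therefore suffices to treat $P$ and $T=P_\lambda P_{\lambda_\theta}P_\xi$. Put

$$
L=\ell^2(I-P),\ \ D=\frac{\sigma^2r_2r_3}{r_2+r_3},\qquad\text{or}\qquad L=\ell^2(I-T),\ \ D=\sigma^2 .
$$

In each case we must show that $\ell^2$ times one minus the spectral radius tends to $D\pi^2$. We work in complex $L^2(F)$, and $o(\cdot)$ terms for functions refer to its norm. Functions on $[0,1]$ are extended to be constant on each side of that interval.

*Step 1: approximate eigenfunctions.* Let $\mathcal J$ index the $j$ largest $|y_i|$, and define

$$
\tilde t=\tfrac12\log\Big(\tfrac12\sum_{i\in\mathcal J}\lambda_iy_i^2\Big)-\tfrac12\psi(\alpha/2),\qquad x=\frac{t-u_{(j+1)}}{\ell},\qquad \tilde x=\frac{\tilde t-u_{(j+1)}}{\ell}.
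$$

Let $\varphi$ be smooth, with $\varphi'$ compactly supported in $(0,1)$. Appendix B shows that $x$ converges in law to the uniform distribution on $[0,1]$. It also shows that $\varphi(\tilde x)-\varphi(x)$ and $\varphi''(\tilde x)-\varphi''(x)$ are $o(1)$, and that

$$
\begin{aligned}
P_{\lambda_\theta}\varphi(x)&=\varphi(\tilde x)+\frac{\sigma^2}{2\ell^2}\varphi''(\tilde x)+o(\ell^{-2}),\\
P_\lambda\varphi(\tilde x)&=\varphi(x)+\frac{\sigma^2}{2\ell^2}\varphi''(x)+o(\ell^{-2}).
\end{aligned}\tag{10}
$$

Functions of $x$ are fixed by $P_\xi$ and $P_\lambda$, while functions of $\tilde x$ are fixed by $P_\xi$ and $P_{\lambda_\theta}$. For the random scan take

$$
f=f^*=\frac{r_3\varphi(x)+r_2\varphi(\tilde x)}{r_2+r_3},
$$

and for the deterministic scan take $f=\varphi(x)$ and $f^*=\varphi(\tilde x)$. By (10), in both cases $f$ and $f^*$ equal $\varphi(x)+o(1)$, while $Lf$ and $L^*f^*$ equal $-D\varphi''(x)+o(1)$.

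For $m\ge1$ let $\varphi_m(x)=\cos(\pi mx)$. Since $\varphi_m'$ vanishes at $0$ and $1$, functions $\varphi$ of the above kind approximate $\varphi_m$ in $H^2(0,1)$. Taking a diagonal sequence and subtracting means, we obtain mean-zero functions $e_m,e_m^*$, both equal to $\varphi_m(x)+o(1)$, such that

$$
(L-D\pi^2m^2)e_m=o(1),\qquad (L^*-D\pi^2m^2)e_m^*=o(1). \tag{11}
$$

*Step 2: compactness.* Suppose that $\|f\|=1$ and $\mathcal E(f)=O(\ell^{-2})$. We claim that, along a subsequence, $f=\Phi(x)+o(1)$ for some continuous $\Phi$ on $[0,1]$.

By (5) we may replace $f$ by $g=E[f|t,\xi]$. Interpolate the values $\bar g(k)$ linearly at the points $(k-u_{(j+1)})/\ell$ of $[0,1]$. By (6) and (8) the interpolants are bounded in $H^1(0,1)$, so a subsequence converges uniformly to some $\Phi$.

Apply Lemma 3, with $l=0$, to the range $k\ge u_{(j)}$ and to the range $k\le u_{(j+1)}$. Together with (6), this gives $E[|g-\Phi(x)|^2;\mathsf G]\to0$. Also $\mathcal E(\Phi(x))\to0$, because $\Phi$ is bounded and uniformly continuous and $\operatorname{Var}(x|\xi,\lambda)=\sigma^2/\ell^2$. Lemma 1, applied to $g-\Phi(x)$, proves the claim.

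*Step 3: limits of approximate eigenvalues.* Suppose that mean-zero unit vectors $f$ and complex numbers $w$ satisfy

$$
(L-w)f=o(1),\qquad |1-w/\ell^2|\ge1-O(\ell^{-2}).
$$

Inequality (9) also holds for $P$ in place of $T$, because $0\le P\le I$. Hence $\mathcal E(f)=O(\ell^{-2})$, and Step 2 gives a limit $\Phi$ with $\int\Phi=0$ and $\int|\Phi|^2=1$.

Choose $m\ge1$ with $\int\Phi\varphi_m\neq0$. By (11),

$$
o(1)=\langle(L-w)f,e_m^*\rangle=(D\pi^2m^2-w)\langle f,e_m^*\rangle+o(1).
$$

Thus $w\to D\pi^2m^2$ along a subsequence.

*Step 4: conclusion.* Restrict the operators to mean-zero functions. A spectral point $z$ of $P$ or $T$ with maximal modulus is an approximate eigenvalue. Step 3, with $w=\ell^2(1-z)$, gives $\liminf\ell^2(1-|z|)\ge D\pi^2$.

Conversely, fix $0<\epsilon<D\pi^2$. Suppose that along a subsequence $L$ has no spectrum in the disc $|w-D\pi^2|\le\epsilon$. By (11), $\|(L-w)^{-1}\|$ diverges at the center of the disc. By the maximum principle it also diverges along some sequence of points of the boundary circle. Step 3 then places a number $D\pi^2m^2$ on that circle, which is impossible. So the disc eventually meets the spectrum, and $\limsup\ell^2(1-|z|)\le D\pi^2+\epsilon$. □

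### 2.2 Two unknown variance components

Now let $\gamma$ be unknown. An extreme $y_i$ can be explained either by a large random effect or by a large error. Let $S\subseteq\{1,\dots,K\}$ list the groups explained in the first way, and define

$$
U_S(t)=\alpha t+\sum_{i\in S}(\nu+1)(u_i-t)_++\sum_{i\notin S}\{\eta u_i+(u_i-t)_+\},\qquad W(S)=\min_{t\ge0}U_S(t).
$$

For $i\in S$, join $S$ to $S\setminus\{i\}$ by an edge of height

$$
W(S)+\eta u_i=\min_{t\ge0}\{U_{S\setminus\{i\}}(t)+\nu(u_i-t)_+\}. \tag{12}
$$

This height is at least the value of $W$ at either end of the edge. Let $h(S,S')$ be the minimum, over paths from $S$ to $S'$, of the greatest height on the path. Put

$$
H(y)=\max_{S\ne S'}\big\{h(S,S')-\max(W(S),W(S'))\big\}\ \ge0 .
$$

Call $m\in\{1,\dots,K\}$ *resonant* if $(\alpha-m)/\nu\in\{1,\dots,m\}$. Let $\Lambda(y)$ be one plus the largest of the spacings $u_{(m)}-u_{(m+1)}$ over resonant $m$. If no $m$ is resonant, set $\Lambda=1$.

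**Theorem 3.** *If $\gamma$ is unknown, then uniformly in $y\in\mathbb R^K$,*

$$
\Lambda(y)^{-1}e^{H(y)}\lesssim\tau(y)\lesssim\Lambda(y)^3e^{H(y)} .
$$

*In particular, $\tau(y)\asymp e^{H(y)}$ when no $m$ is resonant.*

*Proof.* Each $U_S$ is convex. On $(u_{(m+1)},u_{(m)})$ its slope is $\alpha-m-\nu n$, where $n$ counts the members of $S$ among the $m$ largest observations. Beyond $u_{(1)}$ the slope is $\alpha$. Since $\alpha>K$, a zero slope requires a resonant $m$. Thus Lemma 3 applies to $U_S$ with $1+l\le\Lambda$.

*Cells.* Partition the range of $\theta_i$ into the sets

$$
\begin{aligned}
\mathsf A_a&=\{e^a\le1+|\theta_i|<e^{a+1}\},&&0\le a<u_i,\\
\mathsf B_b&=\{e^b\le1+|\theta_i-y_i|<e^{b+1},\ 1+|\theta_i|\ge e^{u_i}\},&&b\ge0 .
\end{aligned}
$$

On $\mathsf A_a$, the length of the set, $1+|\theta_i|$ and $1+|\theta_i-y_i|$ have orders $e^a$, $e^a$ and $e^{u_i}$. On $\mathsf B_b$ they have orders $e^b$, $e^{b\vee u_i}$ and $e^b$.

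Set $\mathsf A_{u_i}=\mathsf B_{u_i}$, and call this set the *hub*. Joining consecutive $\mathsf A$'s and consecutive $\mathsf B$'s gives a tree made of two paths that meet at the hub.

For $v=(k,\mathsf C_1,\dots,\mathsf C_K)$, with $\mathsf C_i$ in the $i$th tree, let $C_v=I_k\times\prod_i\mathsf C_i\times[-M,M]$. Two vertices are adjacent if they differ by one step in one coordinate. By (4), $\Pr(C_v)\asymp Z^{-1}e^{-U(v)}$, where $U(v)=\alpha k+\sum_i\phi_i(k,\mathsf C_i)$ and

$$
\begin{aligned}
\phi_i(k,\mathsf A_a)&=(\eta+1)u_i-a+(\nu+1)(a-k)_+,\\
\phi_i(k,\mathsf B_b)&=\eta b+(\nu+1)(b\vee u_i-k)_+ .
\end{aligned}\tag{13}
$$

The two formulas agree at the hub. The conditions for (6) and (7) hold, and so

$$
\mathcal D:=\sum_{v\sim v'}e^{-U(v)}(\bar g(v)-\bar g(v'))^2\lesssim Z\,\mathcal E(g).
$$

*Upper bound.* Let $\mathcal V_S$ consist of the vertices for which $\mathsf C_i$ lies on the $\mathsf B$ path for $i\in S$ and on the $\mathsf A$ path for $i\notin S$. These sets cover the graph.

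For fixed $k$, the function $\phi_i$ satisfies Lemma 3 with $l=0$ on each path, with minimizer $\mathsf B_0$ or $\mathsf A_{k\wedge u_i}$. Let $v_S(k)\in\mathcal V_S$ be the vertex formed from these minimizers. Then $U(v_S(k))=U_S(k)$.

Move the coordinates of $v\in\mathcal V_S$ to their minimizers one at a time, and apply Lemma 3 to each move. The weights of the coordinates already moved sum to a constant multiple of their largest weight. Writing $k(v)$ for the first coordinate of $v$, we obtain

$$
\sum_{v\in\mathcal V_S}e^{-U(v)}\big(\bar g(v)-\bar g(v_S(k(v)))\big)^2\lesssim\mathcal D .
$$

The vertices $v_S(k)$ and $v_S(k+1)$ are joined by at most $K+1$ edges within levels $k$ and $k+1$. We may therefore apply Lemma 3 once more, to $U_S$. If $k_S$ is an integer minimizer of $U_S$ and $g_S=\bar g(v_S(k_S))$, the result is

$$
\sum_{v\in\mathcal V_S}e^{-U(v)}(\bar g(v)-g_S)^2\lesssim\Lambda^2\mathcal D,\qquad \sum_{v\in\mathcal V_S}e^{-U(v)}\lesssim\Lambda e^{-W(S)} . \tag{14}
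$$

For $i\in S$, move the $i$th coordinate of $v_S(k_S)$ to the hub. The resulting vertex $v$ belongs to both $\mathcal V_S$ and $\mathcal V_{S\setminus\{i\}}$, and $U(v)=W(S)+\eta u_i$. Two uses of (14) give

$$
e^{-W(S)-\eta u_i}(g_S-g_{S\setminus\{i\}})^2\lesssim\Lambda^2\mathcal D .
$$

Let $S_*$ minimize $W$. Every other $S$ is joined to $S_*$ by at most $2^K$ edges, each of height at most $W(S)+H$. Hence $e^{-W(S)}(g_S-g_{S_*})^2\lesssim\Lambda^2e^H\mathcal D$. Combining this with (14), (5) and (7), with $c=g_{S_*}$, gives $\tau\lesssim\Lambda^3e^H$.

*Lower bound.* Let $S$ and $S'$ attain $H$. Let $\mathcal A$ be the family of sets that can be reached from $S$ by edges of height less than $h(S,S')$. Then $S'\notin\mathcal A$. Define

$$
S(\theta)=\{i:\theta_i\in\mathsf B_b\text{ for some }b\ne u_i\},\qquad \tilde S=\{i:\gamma_i\ge\lambda_\theta\lambda_i\},
$$

and put $f=1\{S(\theta)\in\mathcal A\}$ and $\tilde f=1\{\tilde S\in\mathcal A\}$.

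Consider the cell of $v_S(k_S)$, with $\mathsf B_0$ replaced by $\mathsf B_1$ for those $i\in S$ that have $u_i=0$. It shows that $\Pr(S(\theta)=S)\gtrsim Z^{-1}e^{-W(S)}$. The same holds for $S'$, so

$$
\operatorname{Var}(f)\gtrsim Z^{-1}e^{-\max(W(S),W(S'))}.
$$

Since $f$ depends only on $\xi$, and $\tilde f$ does not depend on $\xi$, we have $\mathcal E(f)\le\|f-P_\xi f\|^2\le\Pr(f\ne\tilde f)$. Appendix C shows that

$$
\Pr(f\ne\tilde f)\lesssim Z^{-1}\Lambda e^{-h(S,S')} . \tag{15}
$$

Therefore $\tau\gtrsim e^H/\Lambda$. □

The barrier $H$ is a continuous function of $u=(u_1,\dots,u_K)$, homogeneous of degree one. Let $\beta$ be its maximum over $u\in[0,1]^K$. Since $\Lambda\le1+u_{(1)}$, Theorem 3 gives

$$
\sup\{\tau(y):\max_i|y_i-m_0|\le R\}=R^{\beta+o(1)}\qquad(R\to\infty).
$$

**Corollary 1.** *Suppose that $\gamma$ is unknown.*

*(a) We have $H(y)\ge2\min(a_1,a_2,a_3)\,u_{(1)}/K$. Hence $\tau(y)\to\infty$ whenever $\max_i|y_i|\to\infty$.*

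*(b) If $a_2\le a_3$, then $\beta=\min(2a_2,\,2a_1+K-1)$.*

*(c) If $a_2>a_3$ and $K\ge a_1/a_3$, then*

$$
-1\le\beta-\Big(1-\frac{a_3}{a_2}\Big)\frac{2a_3}{1+2a_3}\,(2a_1+K)\le2a_3 .
$$

The proof is a finite calculation, given in appendix D.

## 3 Discussion

The number $j$ in Theorem 1 is a breakdown threshold. If fewer than $j$ observations diverge and the rest stay bounded, the minimizers of $U$ stay bounded and the outliers are absorbed by their own $\lambda_i$. If more than $j$ diverge, the common scale $\lambda_\theta^{-1/2}$ follows them. Competition of this kind between tail exponents is familiar in Bayesian robustness; see O'Hagan and Pericchi (2012). The sampler is fast on both sides of the threshold. It is slow only when a whole number of outliers can balance the remaining terms exactly. Then $\log\lambda_\theta$ has a long flat stretch of posterior, which the chain crosses by a random walk.

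Johnson and Jones (2015) point out that little is known about how the two scans compare when there are more than two blocks. Theorem 2 makes the comparison exactly in the slow regime for known $\gamma$. Counting a sweep as three updates, the ratio of random to deterministic scan relaxation costs tends to $(r_2^{-1}+r_3^{-1})/3$. This equals $2$ for equal selection probabilities and always exceeds $4/3$. The dependence on $r_2$ and $r_3$ agrees with the two-component formula of Qin and Jones (2022), because the $\xi$ update plays no part in the limit.

Theorems 1 and 3 show that $\tau(y)$ is finite for all positive hyperparameters. By (9), every deterministic scan also has a spectral gap. Thus geometric ergodicity from almost every starting point needs neither $2a_1+K>2$ nor $a_3>1$. De la Cruz and Humeniy (2026b) also allow arbitrarily heavy Student errors, in a model with an unknown common error precision.

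Several of our tools are standard. Passing from a drift function to a Poincaré inequality follows Bakry et al. (2008). Combining local and global Poincaré inequalities goes back at least to Madras and Randall (2002), and Qin (2026) develops that approach for scale mixtures through the law of the log scale. The form of $H$ is that of the critical depth in simulated annealing (Holley and Stroock, 1988).

Our constants are not uniform in $K$ or in the hyperparameters, so we give no useful bound when $j$ is very close to an integer. We do not claim that the powers of $\Lambda$ in Theorem 3 are sharp. Finally, $\tau$ is a worst case over square-integrable functions, and the slowest function may concern a mode of small posterior probability.

## A Proofs of the Three Lemmas

*Proof of Lemma 1.* By (3), the full conditional of $\lambda_\theta$ is stochastically smaller than $\mathrm{Gamma}(\alpha/2,b_1)$. Choose $M_0$ so that $\Pr(t\ge-M_0|\xi,\lambda,\gamma)\ge1/2$ in every state. For $h=P_{\lambda_\theta}g$ we then have $\|h\|^2\le2E[h^2;t\ge-M_0]$. Since $\|g-h\|^2\lesssim\mathcal E(g)$,

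$$
\|g\|^2\lesssim\mathcal E(g)+E[g^2;t\ge-M_0]. \tag{16}
$$

Fix $t\ge-M_0$. Let $Q$ be the kernel that moves $\xi$ by first drawing $\lambda$, and $\gamma$ if it is unknown, and then drawing a new value $\xi'$. It is reversible for $p(\xi|t)$, with Dirichlet form $E[(g-P_\xi g)^2|t]$. Put $\kappa_i=\lambda_\theta\lambda_i$. Given $(t,\xi)$, (3) yields

$$
E\kappa_i\lesssim1,\qquad E[\kappa_id_i^2]\le\nu+1,\qquad E[\gamma_i(\theta_i-y_i)^2]\le\eta+1, \tag{17}
$$

the last bound being for unknown $\gamma$. We construct $V\ge1$ with $QV\le\rho V+C$, where $\rho<1$ and $C$ do not depend on $y$ or $t$.

For unknown $\gamma$, take $V=1+|\mu|$. Let $\omega_i=\kappa_i\gamma_i/(\kappa_i+\gamma_i)$ and $\omega=\sum_i\omega_i$. Given the precisions, $\mu'$ is normal with variance $(s_0+\omega)^{-1}$ and mean

$$
\frac{\omega}{s_0+\omega}\,\mu+\frac{\sum_i\omega_i(y_i-\mu)}{s_0+\omega}.
$$

We have $\omega_i(y_i-\mu)^2\le\kappa_id_i^2+\gamma_i(\theta_i-y_i)^2$. By the Cauchy–Schwarz inequality and (17), the second term of the mean has bounded absolute expectation. Since $\omega\le\sum_i\kappa_i$, Jensen's inequality gives $E[\omega/(s_0+\omega)]\le\rho<1$.

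For known $\gamma$, put $\Delta=\operatorname{diag}(\gamma_1,\dots,\gamma_K,s_0)$, $\xi^*=(y_1,\dots,y_K,0)$ and $\|z\|_\Delta^2=z^T\Delta z$. Take $V=1+\|\xi-\xi^*\|_\Delta$. Let $B$ be the matrix of the quadratic form $\sum_i\kappa_id_i^2$ in $\xi$. Then $\xi'\sim\mathrm N(\xi_0,(\Delta+B)^{-1})$, where

$$
\xi_0-\xi^*=(\Delta+B)^{-1}B(\xi-\xi^*)-(\Delta+B)^{-1}B\xi .
$$

Set $b=\operatorname{tr}(\Delta^{-1}B)$. Diagonalizing $\Delta^{-1/2}B\Delta^{-1/2}$ shows that

$$
\|\xi_0-\xi^*\|_\Delta\le\frac b{1+b}\|\xi-\xi^*\|_\Delta+(\xi^TB\xi)^{1/2},\qquad E\|\xi'-\xi_0\|_\Delta^2\le K+1 .
$$

The drift inequality again follows from (17) and Jensen's inequality.

Now use

$$
2g(\xi)g(\xi')\le g(\xi)^2\frac{V(\xi')}{V(\xi)}+g(\xi')^2\frac{V(\xi)}{V(\xi')}.
$$

By reversibility, $E[g^2(1-QV/V)|t]\le E[(g-P_\xi g)^2|t]$. Since $QV/V\le\rho+C/V$,

$$
\tfrac12(1-\rho)E[g^2|t]\le E[(g-P_\xi g)^2|t]+C\,E\big[g^2;V\le2C/(1-\rho)\,\big|\,t\big].
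$$

Integrate over $t\ge-M_0$ and substitute into (16). □

*Proof of Lemma 2.* Let $z$ denote $\lambda$, or $(\lambda,\gamma)$ if $\gamma$ is unknown. A gamma density with shape $a$ and rate $b\le b^*$ is at least $(b/b^*)^a$ times the one with rate $b^*$. So there is a probability density $m(z)$ such that the joint density on $\mathsf R$ is at least a constant times $\Pr(\mathsf R)\,\mathsf u(t,\xi)\,m(z)$, where $\mathsf u$ is the uniform density on $\mathsf R$.

For fixed $z$, $P_\xi g$ depends only on $t$, and $P_{\lambda_\theta}g$ depends only on $\xi$. The Efron–Stein inequality for the product measure $\mathsf u$ gives

$$
\operatorname{Var}_{\mathsf u}(g)\le\int\{(g-P_\xi g)^2+(g-P_{\lambda_\theta}g)^2\}\,\mathsf u .
$$

Integrate against $m$, and use $p\lesssim\Pr(\mathsf R)\,\mathsf u$ on $\mathsf R$. □

*Proof of Lemma 3.* The first assertion follows by summing geometric series. Let $c$ be the lower bound on the increments. For $k_*\le n\le k$,

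$$
\phi(k)-\phi(n)\ge c(k-n-l)_+\ge c\Big(\frac{k-n}{1+l}-1\Big).
$$

Hence

$$
e^{-\phi(k)/2}|h(k)-h(k_*)|\le e^{c/2}\sum_{k_*\le n<k}e^{-c(k-n)/(2+2l)}\,e^{-\phi(n)/2}|h(n+1)-h(n)| .
$$

Young's convolution inequality bounds the sum over $k>k_*$. The range $k<k_*$ is handled in the same way, since neighboring weights are comparable. □

## B Conditional Expectations for the Proof of Theorem 2

Keep the notation $\xi^*$ and $\Delta$ of appendix A. Let $k=\lfloor t_+\rfloor$ and $\Xi=(1+\|\xi-\xi^*\|)(1+e^{-t})$. Since $1+e^{-t}|d_i|\gtrsim\Xi^{-1}e^{(u_i-k)_+}$, (4) gives

$$
p(t,\xi)\lesssim Z^{-1}e^{-U(k)}\,\Xi^C\exp\{-b_1e^{-2t}-\tfrac12\|\xi-\xi^*\|_\Delta^2\}. \tag{18}
$$

Also $Z\gtrsim\sum_ke^{-U(k)}$, because the cells $C_k$ are disjoint. It follows that $E\|\xi-\xi^*\|^2\lesssim1$ and $\Pr(x\notin[0,1])=O(1/\ell)$.

Fix $x\in(0,1)$ and $\xi-\xi^*$. Because $\alpha=j(\nu+1)$,

$$
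Zp(t,\xi)\prod_{i\in\mathcal J}|y_i|^{\nu+1}\to(2b_2)^{-(K-j)(\nu+1)/2}e^{-\|\xi-\xi^*\|_\Delta^2/2}.
$$

The limit does not depend on $x$. Dominated convergence, using (18), shows that $x$ is asymptotically uniform.

Next define

$$
G_0=\lambda_\theta\Big(b_1+\tfrac12\sum_i\lambda_id_i^2\Big),\qquad G_i=\lambda_i\big(b_2+\tfrac12\lambda_\theta d_i^2\big),\qquad G_{\mathcal J}=\sum_{i\in\mathcal J}G_i .
$$

By (3), $G_0$ is $\mathrm{Gamma}(\alpha/2,1)$ and is independent of $(\xi,\lambda)$. Since $j(\nu+1)=\alpha$, the variable $G_{\mathcal J}$ has the same law, and it is independent of $(t,\xi)$. Therefore

$$
\zeta_0=\tfrac12\{\log G_0-\psi(\alpha/2)\},\qquad \zeta_1=\tfrac12\{\log G_{\mathcal J}-\psi(\alpha/2)\}
$$

have mean zero, variance $\sigma^2$ and finite third absolute moments. By Taylor's theorem, (10) follows once we show that

$$
\varphi(x)=\varphi(\tilde x-\zeta_0/\ell)+o(\ell^{-2}),\qquad \varphi(\tilde x)=\varphi(x+\zeta_1/\ell)+o(\ell^{-2}). \tag{19}
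$$

Let $\varphi'$ be supported in $[2\epsilon,1-2\epsilon]$. Outside an event of probability $O(e^{-c\sqrt\ell})$, we have $\|\xi-\xi^*\|\le e^{\sqrt\ell}$ and $|\log G_i|\le\sqrt\ell$ for $0\le i\le K$. The exceptional event contributes $o(\ell^{-2})$ to (19), so we work on its complement. There $d_i/y_i=1+O(e^{\sqrt\ell-\ell})$ for $i\in\mathcal J$. Moreover, $\tilde t-t=\tfrac12\{\log G_*-\psi(\alpha/2)\}$, where

$$
G_*=\sum_{i\in\mathcal J}G_i\,\frac{\lambda_\theta y_i^2}{2b_2+\lambda_\theta d_i^2}.
$$

There are three cases.

1. Suppose $\epsilon\le x\le1-\epsilon$. Then $\lambda_\theta d_i^2\gtrsim e^{2\epsilon\ell}$ for $i\in\mathcal J$. The remaining terms of $G_0$, namely $\lambda_\theta b_1$ and those with $i\notin\mathcal J$, are $O(e^{-2\epsilon\ell+3\sqrt\ell})$. So the ratios of $G_*$, $G_{\mathcal J}$ and $G_0$ are $1+O(e^{-\epsilon\ell})$. Each pair of arguments in (19) therefore differs by $O(e^{-\epsilon\ell})$.

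2. Suppose $x<\epsilon$. We still have $G_*/G_{\mathcal J}=1+O(e^{-\epsilon\ell})$, so $\tilde x=x+O(\ell^{-1/2})$. For large $\ell$, all four arguments in (19) lie below $2\epsilon$, where $\varphi$ is constant.

3. Suppose $x>1-\epsilon$. Then $G_*\gtrsim e^{-\sqrt\ell}\min(1,e^{2(u_{(j)}-t)})$, so $\tilde x\ge\min(x,1)-O(\ell^{-1/2})$. For large $\ell$, all four arguments lie above $1-2\epsilon$, where $\varphi$ is constant.

This proves (19). The same three cases show that $\varphi(\tilde x)-\varphi(x)$ and $\varphi''(\tilde x)-\varphi''(x)$ are $o(1)$.

## C Posterior Probabilities for the Proof of Theorem 3

We prove (15). Let $k=\lfloor t_+\rfloor$ and $\Xi=(1+|\mu|)(1+e^{-t})$. Throughout the state space, $1+e^{-t}|d_i|$ is within a factor $C\Xi$ of $1+e^{-k}|\theta_i|$. By (4), the integral of $p$ over $\theta\in\prod_i\mathsf C_i$, for fixed $(t,\mu)$, is at most

$$
CZ^{-1}\,\Xi^Ce^{-b_1e^{-2t}-s_0\mu^2/2}\ \exp\Big\{-\alpha k-\sum_i\phi_i(k,\mathsf C_i)\Big\}. \tag{20}
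$$

For any $C$, the factor $\Xi^Ce^{-b_1e^{-2t}-s_0\mu^2/2}$ has a bounded integral over the pairs $(t,\mu)$ with a given $k$.

Given $(t,\xi)$, the variables $\kappa_i=\lambda_\theta\lambda_i$ and $\gamma_i$ are independent gamma variables. The rate of $\kappa_i$ is within a factor $C\Xi^C$ of $(e^k+|\theta_i|)^2$. The rate of $\gamma_i$ is of order $(1+|\theta_i-y_i|)^2$. For independent standard gamma variables $G$ and $G'$, with $G$ of shape $s$, we have $\Pr(G\le xG')\lesssim x^s$. Hence, for $a,b<u_i$,

$$
\begin{aligned}
\Pr(i\notin\tilde S|t,\xi)&\lesssim\Xi^Ce^{-(\eta+1)(u_i-b)}&&\text{if }\theta_i\in\mathsf B_b,\\
\Pr(i\in\tilde S|t,\xi)&\lesssim\Xi^Ce^{-(\nu+1)(u_i-a\vee k)_+}&&\text{if }\theta_i\in\mathsf A_a .
\end{aligned}\tag{21}
$$

Call $i$ *unsettled* if one of the two events in (21) occurs, or if $\theta_i\in\mathsf B_b$ with $b\ge u_i$. A settled index belongs to $S(\theta)$ exactly when it belongs to $\tilde S$.

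Let $\phi_i^\circ=\eta u_i+(\nu+1)(u_i-k)_+$ be the value of $\phi_i$ at the hub. Multiply the bounds in (21) by the corresponding weights $e^{-\phi_i}$ from (13). Apart from powers of $\Xi$, the products are $e^{-\phi_i^\circ-(u_i-b)}$ and $e^{-\phi_i^\circ-(u_i-a)}$. For $b\ge u_i$ the weight itself is at most $e^{-\phi_i^\circ-\eta(b-u_i)}$. Summing over cells, an unsettled index contributes at most $C\Xi^Ce^{-\phi_i^\circ}$.

Let $\mathcal N$ be the set of unsettled indices, and let $S_0$ be the set of settled members of $S(\theta)$. By (20) and conditional independence, a given value of $(S_0,\mathcal N)$ has probability at most

$$
CZ^{-1}\sum_k\exp\Big\{-\alpha k-\sum_{i\in S_0}\phi_i(k,\mathsf B_0)-\sum_{i\in\mathcal N}\phi_i^\circ-\sum_{i\notin S_0\cup\mathcal N}\phi_i(k,\mathsf A_{k\wedge u_i})\Big\}. \tag{22}
$$

Both $S(\theta)$ and $\tilde S$ lie between $S_0$ and $S_0\cup\mathcal N$. If $f\ne\tilde f$, this interval of sets contains an edge from some $S_1$ to $S_1\setminus\{i\}$, with $i\in\mathcal N$, that has exactly one end in $\mathcal A$. By the definition of $\mathcal A$, its height is at least $h(S,S')$.

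The hub value dominates the minimum of $\phi_i$ on either path, and $\phi_i^\circ=\phi_i(k,\mathsf B_0)+\eta u_i$. So the summand in (22) is at most $e^{-U_{S_1}(k)-\eta u_i}$. By Lemma 3, (22) is at most $CZ^{-1}\Lambda e^{-h(S,S')}$. There are at most $3^K$ values of $(S_0,\mathcal N)$, which proves (15).

## D Barrier Calculations for Corollary 1

*Part (a).* Choose $m$ so that $\delta=u_{(m)}-u_{(m+1)}\ge u_{(1)}/K$. Let $\mathcal A$ consist of the sets that contain none of the $m$ largest observations. For $S\in\mathcal A$, the slope of $U_S$ beyond $u_{(m+1)}$ is at least $2a_1$, so

$$
U_S(t)\ge W(S)+2a_1(t-u_{(m+1)})_+ .
$$

By the two sides of (12), each edge leaving $\mathcal A$ has height at least $\min_{\mathcal A^c}W+\eta\delta$, and also at least $\min_{\mathcal A}W+\min(2a_1,\nu)\delta$. Taking the minimizers of $W$ in $\mathcal A$ and in $\mathcal A^c$ gives $H\ge\min(2a_1,\nu,\eta)\delta$.

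*Part (b).* Let $u\in[0,1]^K$. Since $\nu\le\eta$, adding an element to $S$ does not increase $W$.

Consider the edge that adds $i$ to $S$, and let $t_0$ minimize $U_S$. Evaluating the right side of (12) at $t_0$ bounds its height by $W(S)+\nu$. Evaluating it at $t_0\vee u_i$ bounds its height by $W(S)+\alpha-1$, because $U_S$ has slope at most $\alpha-1$ below $u_i$. Paths through the full set therefore give $H\le\min(\nu,\alpha-1)$.

For $u=(1,0,\dots,0)$, we have $W(S)=\eta+1$ if $1\notin S$, and $W(S)=\min(\nu+1,\alpha)$ if $1\in S$. Each edge between the two classes has height $\min(\nu+1,\alpha)+\eta$. So the bound is attained.

*Part (c), lower bound.* Put $\vartheta=1-\eta/\nu$ and $m=\lceil\alpha/(1+\eta)\rceil$. The hypothesis gives $m\le K$. Let $m$ of the $u_i$ equal one and the others zero, and set $B=\alpha-m$. Then $0<B\le m\eta$.

If $S$ contains $n$ of the $m$ outliers, then

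$$
W(S)=m(1+\eta)+\min(n\nu,B)-n\eta .
$$

This is at most $m(1+\eta)$ for $n=0$ and for $n=m$. Every path between these two classes raises the count from $n-1$ to $n=\lceil B/\nu\rceil$ at some edge. That edge has height

$$
m(1+\eta)+B-(n-1)\eta\ge m(1+\eta)+\vartheta B .
$$

Therefore $\beta\ge\vartheta B\ge\vartheta\alpha\eta/(1+\eta)-1$.

*Part (c), upper bound.* Let $u\in[0,1]^K$, and write

$$
\underline U(t)=\min_SU_S(t)=2a_1\chi_0(t)+\sum_i\chi_{u_i}(t),\qquad \chi_s(t)=s\vee t+\min\{\nu(s-t)_+,\eta s\}.
$$

The minimum is attained at $S_t=\{i:\vartheta u_i\le t\}$. The slope of $\chi_s$ is $0$ on $(0,\vartheta s)$, $-\nu$ on $(\vartheta s,s)$, and $1$ beyond $s$.

Given $S$ and $S'$, label them so that minimizers of $U_S$ and $U_{S'}$ satisfy $t_1\le t_3\le1$. Pass from $S$ to $S_{t_1}$ one element at a time; no such change increases the value at $t_1$. Then follow $S_t$ as $t$ increases to $t_3$, and pass to $S'$ by the reverse procedure. Every edge used has height at most

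$$
\eta+\max\Big\{W(S),\,W(S'),\,\max_{[t_1,t_3]}\underline U\Big\}.
$$

Since $\underline U(t_1)\le W(S)$ and $\underline U(t_3)\le W(S')$, it remains to bound the excess of $\max_{[t_1,t_3]}\underline U$ over the larger endpoint value.

The function $\underline U$ is convex on $[\vartheta,1]$, so a positive excess is attained at some $t_2\le\vartheta$. Put $w=t_2/\{(1+\eta)t_3\}$. We claim that for every $s\in[0,1]$,

$$
\chi_s(t_2)-(1-w)\chi_s(t_1)-w\chi_s(t_3)\le\frac{\eta t_2}{1+\eta}.
$$

If $s\le t_2$, the left side is at most $(1-w)t_2-w(t_3-t_2)$, which equals the right side. If $s>t_2$, then $\chi_s(t_2)\le\chi_s(t_1)$ and $\chi_s(t_2)-\chi_s(t_3)\le\nu(1-\vartheta)t_3=\eta t_3$, which gives the same bound.

The weights of the $\chi$'s in $\underline U$ sum to $\alpha$. Hence the excess is at most $\vartheta\alpha\eta/(1+\eta)$, and $\beta\le\vartheta\alpha\eta/(1+\eta)+\eta$. □
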